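# On the smallest covariate support that identifies a logistic regression model with misclassified outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without validation data, the sensitivity and specificity of an error-prone binary outcome must be learned from the way its mean varies with the covariates. We ask how many distinct covariate patterns this requires. With $p$ covariates the misclassified logistic model has $p+3$ parameters. We prove that the smallest support which globally identifies it at every nonzero slope has exactly $2p+2$ points. If one of $k$ designated covariates is known to be active, the number is $p+k+2$. The upper bound is attained by placing two points on each of several rays, and the lower bound follows from Borsuk's antipodal theorem. The same numbers hold for the probit and Student $t$ links, and the construction also covers the complementary log-log link. For the logistic link with $p\ge2$, a randomly drawn support identifies every nonzero slope with probability one if and only if it has at least $2p+4$ points.

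## 1 Introduction

Binary outcomes taken from diagnostic tests, surveys or health records are often misclassified, and a regression that ignores the errors is biased (Neuhaus, 1999). When no validation sample is available, one can estimate the two error rates together with the regression coefficients (Hausman, Abrevaya and Scott-Morton, 1998). Whether this is possible depends on the covariates. Continuous covariates permit identification even in semiparametric versions of the model (Lewbel, 2000). A discrete support supplies only finitely many response probabilities, and in related models it is not enough that these be as numerous as the parameters (Jones et al., 2010).

Duan et al. (2021) studied the logistic model on supports that are Cartesian products. Call a covariate active if its coefficient is nonzero. Their criterion for global identifiability is that there be one active covariate with at least four levels, or two active covariates of which one has at least three levels, or three active covariates. The criterion involves the unknown coefficients. An investigator who must choose the covariate patterns in advance needs a support that works whichever covariates turn out to be active. A product support with this property has at least $4^p$ points. How small can a general support be?

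Counting parameters suggests $p+3$, and earlier work gives larger upper bounds. Applying the argument of Duan et al. along each coordinate axis uses $3p+1$ points. Sontag (2002) showed that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters, which gives $2p+7$ here; see Grohs and Trödler (2026) for a recent version for neural networks. Our mean function is a network with one sigmoid neuron. For that case the explicit construction of Xia and Xu (2025) has $24p-20$ points, and they raise the problem of making such constructions smaller. We know of no earlier lower bound beyond the parameter count.

In this paper we show that the answer is $2p+2$, and we determine how it falls with prior knowledge about the coefficients. The construction rests on the fact that the curve relating two competing linear predictors has at most one inflection. Shklyar (2015) used a property of this kind to identify a one-covariate Berkson model from four points. We establish it for a class of links and show how to exploit it in any dimension. The lower bound compares two ways of perturbing the error rates, one odd in the slope and one even. Topological obstructions have been used in a similar spirit to count measurements in quantum tomography (Heinosaari, Mazzarella and Wolf, 2013).

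## 2 Background

Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$. The true outcome satisfies $\Pr(Y=1\mid x)=F\{\ell(x)\}$, where $\ell(x)=\beta_0+x^T\beta$ and $x\in\mathbb R^p$. The logistic model has $F(s)=\sigma(s)=e^s/(1+e^s)$. We observe a surrogate $S$ whose sensitivity $\alpha_1$ and specificity $\alpha_2$ do not depend on $x$, so that

$$
\mu_\theta(x)=\Pr(S=1\mid x)=a+bF\{\ell(x)\},\qquad a=1-\alpha_2,\quad b=\alpha_1+\alpha_2-1. \tag{2.1}
$$

The parameter $\theta=(\alpha_1,\alpha_2,\beta_0,\beta)$ ranges over $\Theta=\{\theta\in[0,1]^2\times\mathbb R^{p+1}:\alpha_1+\alpha_2>1\}$.

A *support* is a finite set $\mathcal D\subset\mathbb R^p$, each point of which is sampled with positive probability. It *identifies* $\theta$ if no other $\tilde\theta\in\Theta$ has $\mu_{\tilde\theta}=\mu_\theta$ on $\mathcal D$. For a set $\mathcal B$ of slopes, let $N(\mathcal B)$ be the least size of a support that identifies every $\theta$ with $\beta\in\mathcal B$. A parameter with $\beta=0$ is never identified, so the largest set of interest is $\mathbb R^p\setminus\{0\}$.

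The equality $\mu_\theta=\mu_{\tilde\theta}$ on $\mathcal D$ can be written as

$$
F(\tilde\ell)=A+BF(\ell)\ \text{ on }\mathcal D,\qquad A=(a-\tilde a)/\tilde b,\quad B=b/\tilde b>0. \tag{2.2}
$$

The two parameters have the same error rates exactly when $(A,B)=(0,1)$. Equation (2.2) says that $\tilde\ell=\phi_{A,B}\circ\ell$ on $\mathcal D$, where

$$
\phi_{A,B}(s)=F^{-1}\{A+BF(s)\}
$$

is defined on the open interval on which $0<A+BF(s)<1$.

We use two conditions on the link.

**(C)** $F$ has a positive density $f\in C^3$, and $g=\log f$ satisfies $g''<(g')^2$ and $g'g'''<2(g'')^2$ everywhere.

**(S)** $F(-s)=1-F(s)$ for all $s$.

The first inequality in (C) holds for the first three links below because $g''<0$. For the Student $t_\nu$ link, $(g')^2-g''=\nu(\nu+1)(1+s^2)/(\nu+s^2)^2>0$. The table verifies the second inequality.

| Link | $2(g'')^2-g'g'''$ | (S) |
|---|---|---|
| logit | $\tfrac12\operatorname{sech}^2(s/2)$ | yes |
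| probit | $2$ | yes |
| complementary log-log | $e^s+e^{2s}$ | no |
| Student $t_\nu$, $\nu>0$ | $2\nu(\nu+1)^2/(\nu+s^2)^3$ | yes |

## 3 Smallest Supports for Global Identifiability

The construction is built from two lemmas. The first concerns only the link. All proofs are in Section 6.

**Lemma 1.** *Assume (C).*

1. *If $B>0$ and $(A,B)\ne(0,1)$, then $\phi_{A,B}''$ has at most one zero.*
2. *If $(c_0,c_1)\neq(0,0)$, then the second derivative of $(c_0+c_1F)/f$ has at most one zero.*

The second lemma concerns only the support. Let $d_0,\dots,d_k$ be vectors that sum to zero and span a $k$-dimensional subspace $U\subset\mathbb R^p$, where $k\geq1$. A *$k$-star with direction space $U$* is a set of $2k+2$ points

$$
\{c+r_{i1}d_i,\ c+r_{i2}d_i:\ i=0,\dots,k\},\qquad 0<r_{i1}<r_{i2}.
$$

The centre $c$ is not one of the points, and the affine hull of the star is $c+U$. A 1-star is any set of four collinear points. With $e_j$ the coordinate vectors and $\mathbf 1=\sum_j e_j$, a simple $p$-star is

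$$
\{e_1,\,2e_1,\ \dots,\ e_p,\,2e_p,\ -\mathbf 1,\,-2\cdot\mathbf 1\}.
$$

**Lemma 2.** *Let $\ell$ be an affine function that is not constant on a star. Let $\phi$ be a $C^2$ function on an open interval containing the values of $\ell$ on the star, and suppose that $\phi''$ has at most one zero. Then no affine function agrees with $\phi\circ\ell$ on the star.*

Together the lemmas give a sufficient condition that is easy to check.

**Theorem 3.1.** *Assume (C). Suppose that $\mathcal D$ affinely spans $\mathbb R^p$ and contains a star with direction space $U$. Then $\mathcal D$ identifies every $\theta$ with $\beta\notin U^\perp$, and the Fisher information is nonsingular at every such $\theta$.*

A $k$-star can be completed to a spanning set with $p-k$ more points, for a total of $p+k+2$. The next theorem shows that no arrangement of fewer points will do.

**Theorem 3.2.** *Assume (S). Let $W\subset\mathbb R^p$ be a subspace of dimension $k\ge1$, and let $|\mathcal D|\le p+k+1$. Fix $r>0$, and fix $\alpha_1,\alpha_2<1$ with $\alpha_1+\alpha_2>1$. Then there is $w\in W$ with $\|w\|=r$ such that every neighbourhood of $\theta^*=(\alpha_1,\alpha_2,0,w)$ contains two distinct parameters with the same response probabilities on $\mathcal D$. If $F$ is $C^1$, the Fisher information at $\theta^*$ is singular.*

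*For the logistic link, both conclusions hold at $(\alpha_1,\alpha_2,\beta_0,w)$ for every $\beta_0$.*

In the logistic model the failure therefore occurs at every intercept, every effect size and every pair of positive error rates. Assuming a rare outcome, strong effects or a nearly perfect surrogate does not remove it. Combining the two theorems gives the main result.

**Theorem 3.3.** *Assume (C) and (S), and let $1\le k,m\le p$.*

1. *If $\mathcal B=\{\beta:(\beta_1,\dots,\beta_k)\ne0\}$, then $N(\mathcal B)=p+k+2$. In particular,*
$$N(\mathbb R^p\setminus\{0\})=2p+2.$$
2. *If $\mathcal B$ is the set of slopes with at least $m$ nonzero entries, then $N(\mathcal B)=2p+3-m$.*
3. *If the support in part 1 must be symmetric about a point, the least size is $2p+2k$.*

The parameter count $p+3$ is correct when a named covariate is known to be active. Each additional candidate for the active covariate costs one more point. Part 2 applies to binary risk factors: a subset of $\{0,1\}^p$ that identifies the model whenever three covariates are active must have at least $2p$ cells. Part 3 shows that a fold-over design needs $4p$ points to cover all nonzero slopes, almost twice as many as a star.

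**Remark 1 (One known error rate).** The extra points are needed only when both rates are unknown. For the logistic link, put $u=\sigma(s)$ and $v=A+Bu$. Section 6.1 shows that $\phi''_{A,B}(s)$ has the sign of

$$
\frac{A}{uv}-\frac{1-A-B}{(1-u)(1-v)}. \tag{3.1}
$$

Known specificity forces $A=0$, and known sensitivity forces $A+B=1$. In either case $\phi_{A,B}$ is strictly convex or strictly concave unless $(A,B)=(0,1)$. By Jensen's inequality, the vertices of a simplex and one interior point then identify every nonzero slope. The vertices alone do not, because an affine $\tilde\ell$ can take arbitrary values on them. Thus the least support size is $p+1$, $p+2$ or $2p+2$ according as zero, one or two error rates are unknown.

## 4 Global Identifiability When the Support Is Random

Stars are special configurations, and in observational studies the covariate patterns are not chosen. We next compare them with typical supports of a given size.

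**Theorem 4.1.** *Consider the logistic link with $p\ge2$. Draw $n$ support points independently from a Lebesgue density on $\mathbb R^p$ that is positive on some ball. Let $\pi_n$ be the probability that they identify every $\theta$ with $\beta\neq0$. Then*

$$
\pi_n=0\ \ (n\le 2p+1),\qquad 0<\pi_n<1\ \ (n=2p+2,\ 2p+3),\qquad \pi_n=1\ \ (n\ge 2p+4).
$$

The minimum $2p+2$ is thus attained on an open set of supports. The proof exhibits one: take the vertices of a simplex and, for each vertex, an interior point that gives it barycentric weight greater than $1/2$. The last assertion uses the dimension count of Sontag (2002). It improves his bound from $2p+7$ to the sharp value $2p+4$ because, for the logistic link, equation (2.2) depends on a pair of parameters through only $2p+3$ quantities.

## 5 Discussion

Theorem 3.3 concerns a guarantee over all slopes in a given set. It does not say that a typical slope is unidentified on a smaller support. Indeed, by Theorem 3.1 there are supports of size $p+3$ that fail only on a hyperplane of slopes. Theorem 3.2 shows that, when $\beta$ may be any nonzero vector, such exceptions cannot be eliminated with fewer than $2p+2$ points.

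The proof of Theorem 3.1 does not use the requirement that $\mu_\theta$ be a probability. Hence $2p+2$ is also the exact number of fixed evaluations needed to determine a nonconstant function $a+b\,\sigma(\beta_0+x^T\beta)$ with real $a$ and $b$. This settles the one-neuron case of the sampling problem of Xia and Xu (2025).

Our lower bound uses the symmetry of the link. For the complementary log-log link we have shown that $2p+2$ points suffice, but we have not shown that they are necessary. The efficient placement and weighting of the points also remains to be studied.

## 6 Proofs

### 6.1 Lemma 1

Define $\rho$ on $(0,1)$ by $\rho\{F(s)\}=-g'(s)e^{-g(s)}=(1/f)'(s)$. With $u=F(s)$ we have $d/du=e^{-g}\,d/ds$, so

$$
\rho'=\{(g')^2-g''\}e^{-2g},\qquad \rho''=\{4g'g''-g'''-2(g')^3\}e^{-3g}.
$$

It follows that $2(\rho')^2-\rho\rho''=\{2(g'')^2-g'g'''\}e^{-4g}$. Condition (C) therefore gives

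$$
\rho'>0,\qquad \rho\rho''<2(\rho')^2. \tag{6.1}
$$

*Part 1.* Write $\phi=\phi_{A,B}$ and $v=A+Bu$. Then $\phi'(s)=Bf(s)/f\{\phi(s)\}>0$, and logarithmic differentiation gives

$$
\phi''(s)/\phi'(s)=f(s)H(u),\qquad H(u)=B\rho(v)-\rho(u).
$$

For the logistic link, $\rho(u)=1/(1-u)-1/u$, and $H$ equals (3.1).

We show that $H$ has at most one zero. If $B=1$, then $A\ne0$, and $H$ has no zero because $\rho$ is strictly increasing. If $B<1$, then $-H/B$ has the same form as $H$, with $u$ and $v$ exchanged and $B$ replaced by $1/B$. So we may assume $B>1$.

At a zero of $H$ we have $\rho(u)=B\rho(v)$. If $\rho(u)=0$, then $u=v$ and $H'(u)=(B^2-1)\rho'(u)>0$. Otherwise

$$
H'(u)=B^2\rho'(v)-\rho'(u)=\rho(u)^2\{q(v)-q(u)\},\qquad q=\rho'/\rho^2 .
$$

By (6.1), $q'=\{\rho\rho''-2(\rho')^2\}/\rho^3$ has the sign of $-\rho$. If $\rho(u)>0$, then $0<\rho(v)<\rho(u)$, so $v<u$ and $q$ decreases strictly on $[v,u]$. If $\rho(u)<0$, then $\rho(u)<\rho(v)<0$, so $u<v$ and $q$ increases strictly on $[u,v]$. In both cases $H'(u)>0$. A function on an interval whose derivative is positive at each of its zeros has at most one zero.

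*Part 2.* Let $\psi=(c_0+c_1F)/f$. Then $\psi'=c_1+(c_0+c_1u)\rho(u)$, and

$$
\psi''=f(s)\rho'(u)\left[c_0+c_1\{u+\rho(u)/\rho'(u)\}\right].
$$

The function $u+\rho/\rho'$ has derivative $2-\rho\rho''/(\rho')^2>0$. Hence the bracket vanishes at most once. ∎

### 6.2 Lemma 2

Suppose that $\phi\circ\ell=\tilde\ell$ on the star, with $\tilde\ell$ affine. After translating the argument and the value of $\phi$, we may assume $\ell(c)=\tilde\ell(c)=0$. Since $\ell$ is not constant and $\sum_i d_i=0$, the function $\ell$ takes both signs on the star. Thus $0$ is in the domain of $\phi$.

On at least one side of $0$, $\phi''$ has no zero. We may replace $(\phi(s),\ell)$ by $(\phi(-s),-\ell)$, and $(\phi,\tilde\ell)$ by $(-\phi,-\tilde\ell)$. We can therefore assume that $\phi''(s)>0$ for $s<0$.

Put $\xi_i=\ell(c+d_i)$ and $\eta_i=\tilde\ell(c+d_i)$. Then $\sum_i\xi_i=\sum_i\eta_i=0$, and

$$
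\phi(r_{i1}\xi_i)=r_{i1}\eta_i,\qquad \phi(r_{i2}\xi_i)=r_{i2}\eta_i .
$$

If $\xi_i=0$, then $r_{i1}\eta_i=r_{i2}\eta_i$, so $\eta_i=0$. For the other indices put $m_i=\eta_i/\xi_i$. We obtain

$$
\sum_{\xi_i>0}\xi_i=\sum_{\xi_j<0}|\xi_j|>0,\qquad \sum_{\xi_i>0}\xi_im_i=\sum_{\xi_j<0}|\xi_j|m_j .
$$

The two groups of slopes have the same weighted mean. Hence there are $i$ and $j$ with $\xi_j<0<\xi_i$ and $m_i\le m_j$.

The function $\phi(s)-m_js$ is strictly convex for $s\le0$ and has two negative zeros. It follows that $\phi(0)>0$ and $\phi'(0)>m_j$.

Now let $\chi(s)=\phi(s)-m_is$. Then $\chi(0)>0$ and $\chi'(0)>0$, and $\chi$ has two positive zeros $t_1<t_2$. By the mean value theorem there are $\zeta_1\in(0,t_1)$ and $\zeta_2\in(t_1,t_2)$ with $\chi'(\zeta_1)<0$ and $\chi'(\zeta_2)=0$. So $\phi''=\chi''$ is negative somewhere in $(0,\zeta_1)$ and positive somewhere in $(\zeta_1,\zeta_2)$. It is also positive for $s<0$. Thus $\phi''$ has at least two zeros, a contradiction. ∎

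### 6.3 Theorem 3.1

Since $\beta\notin U^\perp$, the function $\ell$ is not constant on the star.

*Identifiability.* Suppose that (2.2) holds. Lemmas 1 and 2 exclude $(A,B)\ne(0,1)$. Hence the error rates agree, and $\ell=\tilde\ell$ on $\mathcal D$. As $\mathcal D$ affinely spans $\mathbb R^p$, we have $\theta=\tilde\theta$.

*Information.* The Fisher information is a combination, with positive weights, of the matrices $\nabla_\theta\mu_\theta(x)\nabla_\theta\mu_\theta(x)^T$ for $x\in\mathcal D$. A null vector corresponds to constants $c_0,c_1$ and an affine function $\delta$ such that

$$
c_0+c_1F(\ell)+bf(\ell)\delta=0\quad\text{on }\mathcal D.
$$

This says that $\psi\circ\ell=-b\delta$ on $\mathcal D$, where $\psi=(c_0+c_1F)/f$. Lemmas 1 and 2 force $c_0=c_1=0$. Then $\delta$ vanishes on $\mathcal D$, and hence everywhere. ∎

### 6.4 Theorem 3.2

If $\mathcal D$ does not affinely span $\mathbb R^p$, we can add to $\ell$ small multiples of a nonzero affine function vanishing on $\mathcal D$, and the conclusions are immediate. Assume that it spans. The restrictions of affine functions then form a subspace $L\subset\mathbb R^{\mathcal D}$ of dimension $p+1$. Since $|\mathcal D|-p-1\le k$, there is a linear map $Q:\mathbb R^{\mathcal D}\to\mathbb R^k$ with kernel $L$.

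*Step 1: an odd and an even perturbation.* Let $0\le\varepsilon<1/2$ and $1-2\varepsilon\le B\le1$. For $h\in\mathbb R$, define $y=y_{\varepsilon,B}(h)$ by

$$
F(h+y)=\varepsilon+BF(h-y). \tag{6.2}
$$

The function $y\mapsto F(h+y)-BF(h-y)$ increases strictly from $-B$ to $1$. So the solution exists, is unique, and is jointly continuous in $(h,\varepsilon,B)$. It is zero when $\varepsilon=0$.

At $B=1-2\varepsilon$, equation (6.2) reads

$$
F(h+y)-\tfrac12=B\{F(h-y)-\tfrac12\}.
$$

By (S), this is preserved under $(h,y)\mapsto(-h,-y)$, so $y$ is an odd function of $h$. At $B=1$, the equation reads $F(h+y)-F(h-y)=\varepsilon$. By (S), this is preserved under $(h,y)\mapsto(-h,y)$, so $y$ is an even function of $h$.

*Step 2: a zero between them.* Fix $\varepsilon>0$ and let $\Sigma=\{w\in W:\|w\|=r\}$, a sphere of dimension $k-1$. Define

$$
G_B(w)=Q\Big[\{y_{\varepsilon,B}(x^Tw)\}_{x\in\mathcal D}\Big],\qquad w\in\Sigma .
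$$

Suppose that $G_B(w)\neq0$ for all $w\in\Sigma$ and all $B\in[1-2\varepsilon,1]$. Then $G_B/\|G_B\|$ is a homotopy between an odd map and an even map from $\Sigma$ to $S^{k-1}$.

For $k=1$ this is impossible, because both are maps between two-point sets, the first bijective and the second constant. For $k\ge2$, Borsuk's theorem states that a continuous odd self-map of a sphere has odd degree (Hatcher, 2002, Proposition 2B.6). An even map has even degree, since it factors through the double cover $S^{k-1}\to\mathbb{RP}^{k-1}$, which induces zero on top-dimensional homology modulo 2. Homotopic maps have the same degree, so this case is impossible too. Therefore $G_{B_\varepsilon}(w_\varepsilon)=0$ for some $B_\varepsilon$ and $w_\varepsilon$.

*Step 3: two indistinguishable parameters.* By the definition of $Q$, there is an affine function $\delta_\varepsilon$ equal to $y_{\varepsilon,B_\varepsilon}(x^Tw_\varepsilon)$ on $\mathcal D$. Put

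$$
\ell=x^Tw_\varepsilon-\delta_\varepsilon,\qquad \tilde\ell=x^Tw_\varepsilon+\delta_\varepsilon .
$$

By (6.2), $F(\tilde\ell)=A+BF(\ell)$ on $\mathcal D$ with $(A,B)=(\varepsilon,B_\varepsilon)$. Let $(a,b)$ correspond to the prescribed error rates, and set

$$
\tilde a=a-bA/B,\qquad \tilde b=b/B. \tag{6.3}
$$

Then $a+bF(\ell)=\tilde a+\tilde bF(\tilde\ell)$ on $\mathcal D$, and $\tilde a\ne a$.

Let $\varepsilon\to0$ along a sequence for which $w_\varepsilon$ converges, say to $w\in\Sigma$. By continuity, $\delta_\varepsilon\to0$ on $\mathcal D$, so its coefficients tend to zero. Both parameters therefore converge to $\theta^*$. They eventually lie in $\Theta$, because $\theta^*$ is an interior point.

If $F$ is $C^1$ and the information at $\theta^*$ were nonsingular, the map $\theta\mapsto\{\mu_\theta(x)\}_{x\in\mathcal D}$ would have an injective derivative at $\theta^*$. It would then be injective near $\theta^*$, which we have just excluded.

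*Step 4: arbitrary intercepts for the logistic link.* The relation in Step 3 is equivalent to $e^{\tilde\ell}=M(e^\ell)$ on $\mathcal D$, where

$$
M(z)=\frac{A+(A+B)z}{1-A+(1-A-B)z}. \tag{6.4}
$$

This fractional linear map tends to the identity as $\varepsilon\to0$, and $M(0)\ne0$. Given $\beta_0$, put $\kappa=e^{-\beta_0}$ and $\tilde\kappa=-M(-\kappa)$. Then $\tilde\kappa\to\kappa$, so $\tilde\kappa>0$ for small $\varepsilon$.

The fractional linear function $M(z)/\{M(z)+\tilde\kappa\}$ has its pole at $-\kappa$. Hence it equals $A_1+B_1z/(z+\kappa)$ for some $A_1$ and $B_1$. Evaluation at $z=0$ and $z=\infty$ shows that $A_1\neq0$ and $(A_1,B_1)\to(0,1)$. Substituting $z=e^\ell$ gives

$$
\sigma(\tilde\ell-\log\tilde\kappa)=A_1+B_1\sigma(\ell+\beta_0)\quad\text{on }\mathcal D .
$$

Using $(A_1,B_1)$ in (6.3), we obtain pairs converging to $(\alpha_1,\alpha_2,\beta_0,w)$. The information is singular there by the argument of Step 3. ∎

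### 6.5 Theorem 3.3

*Sufficiency.* For part 1, take a $k$-star in $U=\operatorname{span}(e_1,\dots,e_k)$, add the points $e_{k+1},\dots,e_p$, and apply Theorem 3.1.

For part 2, use the same support with $k=p-m+1$. A slope with at least $m$ nonzero entries has a nonzero entry among its first $k$.

For part 3, take $\{\pm e_j:j\le p\}\cup\{\pm2e_j:j\le k\}$. Each of the first $k$ axes contains a 1-star, so Theorem 3.1 applies whenever one of $\beta_1,\dots,\beta_k$ is nonzero.

*Necessity.* The sets $\mathcal B$ are open. By Theorem 3.2, if $\mathcal B$ contains $W\setminus\{0\}$ for a subspace $W$ of dimension $k$, then $N(\mathcal B)\ge p+k+2$. For part 1, take $W=U$.

For part 2, let $W$ consist of the vectors $(P(1),\dots,P(p))$, where $P$ is a polynomial of degree at most $p-m$. This space has dimension $p-m+1$, and its nonzero elements have at least $m$ nonzero entries.

For part 3, translate the centre of symmetry to the origin, which changes only the intercept. We may assume that $\mathcal D$ spans. Suppose that its nonzero points form $n\le p+k-1$ pairs $\{x,-x\}$. The odd functions on $\mathcal D$, modulo the linear functions, form a space of dimension $n-p\le k-1$.

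Take $W=U$ and $B=1-2\varepsilon$ in Section 6.4. Then $w\mapsto\{y_{\varepsilon,B}(x^Tw)\}_{x\in\mathcal D}$ induces a continuous odd map from $\Sigma$ into this quotient. By the Borsuk–Ulam theorem, a continuous odd map $S^{k-1}\to\mathbb R^{k-1}$ has a zero. Step 3 of Section 6.4 now produces an unidentified parameter whose slope lies in $\mathcal B$ for small $\varepsilon$. An identifying support therefore has at least $p+k$ pairs. ∎

### 6.6 Theorem 4.1

Call a support *good* if it identifies every $\theta$ with $\beta\ne0$. The $n$-tuples that are not good form a projection of a countable union of compact sets, so $\pi_n$ is well defined. It is nondecreasing in $n$, and Theorem 3.3 gives $\pi_n=0$ for $n\le2p+1$.

Goodness is preserved by invertible affine maps. Any bounded open set of tuples can therefore be moved into the ball on which the density is positive. It remains to prove three statements.

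*An open set of good supports of size $2p+2$.* Let $x_0,\dots,x_p$ be affinely independent. Add the points $z_i=\sum_j\lambda_{ij}x_j$ for $i=0,\dots,p$, where

$$
\lambda_{ij}>0,\qquad \sum_j\lambda_{ij}=1,\qquad \lambda_{ii}>1/2 .
$$

These conditions define a nonempty open set of supports. Suppose that (2.2) holds with $\beta\ne0$ and $(A,B)\ne(0,1)$. Then $\tilde\ell$ is also nonconstant, so by exchanging the two parameters we may assume $B\le1$. Write $\phi=\phi_{A,B}$ and $s_j=\ell(x_j)$. The $s_j$ are not all equal, and

$$
\phi\Big(\sum_j\lambda_{ij}s_j\Big)=\sum_j\lambda_{ij}\phi(s_j)\quad\text{for every } i. \tag{6.5}
$$

If $\phi''$ has no zero, this contradicts the strict form of Jensen's inequality. Otherwise (3.1) shows that $A$ and $1-A-B$ are nonzero and have the same sign. Their sum is $1-B\geq0$, so both are positive.

By (6.4), $\phi$ is then defined on $\mathbb R$, and $\phi'(s)=\sigma(s-\tau_1)-\sigma(s-\tau_2)$ for some constants $\tau_1,\tau_2$. This derivative is positive, tends to zero at infinity, and is symmetric about $s_*=(\tau_1+\tau_2)/2$. By Lemma 1, $s_*$ is its only critical point. Thus $\chi(t)=\phi(s_*+t)-\phi(s_*)$ is odd and is strictly concave on $[0,\infty)$.

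Put $t_j=s_j-s_*$, and choose $i$ to maximize $|t_i|$. Changing all signs if necessary, assume $t_i>0$. Let $\nu$ be the law with mass $\lambda_{ij}$ at $t_j$ for each $j$. For $t_j<0$, oddness and concavity give

$$
\chi(t_i)+\chi(t_j)\le\chi(t_i+t_j)+\chi(0).
$$

For each such $j$, move the mass $\lambda_{ij}$ from $t_j$ to $0$, and move an equal mass from $t_i$ to $t_i+t_j\geq0$. Because $\lambda_{ii}>1/2$, positive mass remains at $t_i$.

The resulting law $\nu^*$ is nondegenerate and is supported in $[0,\infty)$. It has the same mean as $\nu$, and $\int\chi\,d\nu\le\int\chi\,d\nu^*$. Jensen's inequality now gives

$$
\int\chi\,d\nu<\chi\Big(\int t\,d\nu\Big),
$$

contradicting (6.5). Hence $(A,B)=(0,1)$, and the support is good.

*An open set of supports of size $2p+3$ that are not good.* For $\omega=(A,B,\tilde\beta_0,\beta,\tilde\beta)\in\mathbb R^{2p+3}$, let

$$
E(x;\omega)=\sigma(\tilde\beta_0+x^T\tilde\beta)-A-B\sigma(x^T\beta).
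$$

Take $\omega^*=(1/4,1/2,0,e_1,e_2)$, and let $Z=\{x:E(x;\omega^*)=0\}$. Write $x=(\xi_1,\dots,\xi_p)$, $u=\sigma(\xi_1)$ and $v=1/4+u/2$. On $Z$, the variables $u\in(0,1)$ and $\xi_3,\dots,\xi_p$ are free, while

$$
\xi_1=\log\frac{u}{1-u},\qquad \xi_2=\log\frac{1+2u}{3-2u}.
$$

Up to nonzero constant factors, the derivatives of $E$ with respect to $\omega$ at $\omega^*$ are, on $Z$,

$$
1,\quad u,\quad v(1-v),\quad u(1-u)\xi_j,\quad v(1-v)\xi_j\qquad(j=1,\dots,p).
$$

We claim that these $2p+3$ functions are linearly independent on $Z$. A linear relation has the form $P_0(u)+\sum_jP_j(u)\xi_j=0$ with polynomials $P_j$. The free coordinates give $P_j=0$ for $j\ge3$. Analytic continuation around $u=0$ adds $2\pi\sqrt{-1}\,P_1$ to the relation, so $P_1=0$. Continuation around $u=-1/2$ then gives $P_2=0$, and hence $P_0=0$. Since $v(1-v)=3/16+u(1-u)/4$, all coefficients of the relation vanish.

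We can therefore choose $2p+3$ points $x_i\in Z$ at which the matrix with rows $\nabla_\omega E(x_i;\omega^*)$ is nonsingular. By the implicit function theorem, for every nearby support there is an $\omega$ near $\omega^*$ such that $E(\cdot\,;\omega)$ vanishes on that support. The parameter with $(a,b)=(A,B)$, intercept $0$ and slope $\beta\neq0$ lies in $\Theta$. It is indistinguishable from the parameter with no misclassification and coefficients $(\tilde\beta_0,\tilde\beta)$.

*Almost every support of size $n\ge2p+4$ is good.* Suppose that $\theta\ne\tilde\theta$ and $\beta\ne0$. Multiplying $\mu_\theta-\mu_{\tilde\theta}$ by $(1+e^\ell)(1+e^{\tilde\ell})$ gives a function of the form

$$
K(x;\omega)=c_0+c_1e^{x^T\beta}+c_2e^{x^T\tilde\beta}+c_3e^{x^T(\beta+\tilde\beta)} .
$$

By Theorem 3.1 it is not identically zero. After rescaling $c=(c_0,\dots,c_3)$, we may take $\omega=(\beta,\tilde\beta,c)$ in $\mathbb R^{2p}\times S^3$, a manifold of dimension $2p+3$.

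If $K(\cdot\,;\omega)$ vanishes at $x_1,\dots,x_n$, analyticity provides multi-indices $\gamma_1,\dots,\gamma_n$ such that

$$
\partial_x^{\gamma_i}K(x_i;\omega)=0,\qquad \nabla_x\partial_x^{\gamma_i}K(x_i;\omega)\neq0\qquad(i=1,\dots,n).
$$

For fixed multi-indices, these conditions define a smooth submanifold of $\mathbb R^{2p}\times S^3\times\mathbb R^{pn}$ of dimension $2p+3+pn-n<pn$. Its projection to $\mathbb R^{pn}$ has Lebesgue measure zero. There are countably many choices of multi-indices, so the supports that are not good form a null set. ∎
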